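\documentclass[aps,onecolumn,notitlepage,amsmath]{revtex4-1}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\sD}{\mathbb{D}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title{A Short Proof that the Kullback-Leibler Divergence Has a Unique
Additive Extension to Classical Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gour showed that an additive divergence of finite classical channels that
extends the Kullback-Leibler divergence, and is continuous in its second
argument, equals the largest output divergence over all inputs. We prove this in
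half a page, without the continuity assumption and with additivity required only
on tensor powers. The proof simulates $k$ copies of a pair of channels exactly
from a pair of distributions on three points. Its only probabilistic tool is
Chebyshev's inequality. An example shows that additivity cannot be dropped. The
same method gives uniqueness of the additive extension to finite classical
channels for the R\'enyi divergence of every finite order $\alpha\geq0$, which
answers a question of Gour.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an observer must decide which of two known distributions produced a
sample. Processing the sample cannot make the decision easier, so a measure of
distinguishability should not increase under stochastic maps. This is the data
processing inequality (DPI). Together with additivity and a normalization, it is
the basis of the axiomatic treatment of relative entropies by Gour and
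Tomamichel~\cite{GT}.

Gour~\cite{Gour} carried these axioms over to channels, where the processing is
done by superchannels. His main result, Theorem~4 of~\cite{Gour}, is that the
Kullback-Leibler (KL) divergence then has only one extension to classical
channels, given by the best choice of input. The corresponding statement for the
Shannon entropy, in which the second channel has uniform output, was taken up
in~\cite{BGG,GKNSY,Nateeboon}.

The only proof of the general statement known to us is the original one. It
assumes at first that the second channel has positive rational entries, and uses
an embedding from~\cite{GT} to pass to ordinary majorization. The inputs of a
tensor power are then sorted by type. A lemma based on upper bounds in the
majorization order~\cite{FGG} pads each type so that every letter occurs often,
and a second lemma majorizes each block using typical sequences. After the
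entropies of the majorizing vectors have been estimated, a continuity assumption
removes the restriction to rational entries.

In this paper we replace all of these steps with one decomposition. We write a
tensor power of the first channel as a mixture of a typical channel and a
remainder of weight $\varepsilon$. Suitable multiples of both fit under the
tensor power of the second channel, and what is left of the latter defines a
third channel. The two tensor powers are therefore mixtures of the same three
channels, and the theorem follows by computing the KL divergence between the two
lists of weights. No result of~\cite{Gour} is used.

Several ingredients have earlier sources. Bounding a divergence by simulating its
arguments from a pair of distributions is Matsumoto's reverse
test~\cite{Matsumoto1}, and it is also the overall strategy of~\cite{Gour}.
Matsumoto~\cite{Matsumoto2} used simulation to prove uniqueness of a monotone
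metric on classical channels, under asymptotic additivity and continuity
assumptions. Exact simulation from two points, at the cost of the max relative
entropy, appears in~\cite{WW,Gour}. Wang and Wilde~\cite{WW} also study
simulation with a small error, to which the DPI alone does not apply. Truncation
of the log-likelihood ratio is familiar from Stein's lemma~\cite{CT}. A splitting
of a tensor power whose leftover is controlled by the max relative entropy is
used in~\cite{WY} for a different problem on quantum channels. Our contribution
is the observation that one extra point makes the truncated simulation exact, at
a negligible cost in KL divergence.

Section~II fixes the definitions. The results are stated in Sec.~III, and
Sec.~IV concludes. Complete proofs are in the supplemental material.

\section{Preliminaries}

\subsection{Notations}

All alphabets are finite, all channels are classical, and logarithms are to base
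two. A channel $\mM:X\to Y$ is a column stochastic matrix with entries
$\mM(y|x)$. The columns of $\mM$ and $\mN$ are written $\m_x$ and $\n_x$.
Inequalities between matrices are entrywise. A state is a probability vector,
which we regard as a channel with a single input.

A superchannel $\Theta$ consists of a channel $\mathcal{S}:X'\to XW$ applied
before $\mM$ and a channel $\mathcal{T}:YW\to Y'$ applied after it:
\begin{equation}\label{super}
\Theta[\mM](y'|x')=\sum_{x,w,y}\mathcal{T}(y'|y,w)\,\mM(y|x)\,
\mathcal{S}(x,w|x').
\end{equation}

\subsection{Divergences}

The KL divergence is $D(\p\|\q)=\sum_{y:p_y>0}p_y\log(p_y/q_y)$. For
$\alpha\in[0,1)\cup(1,\infty)$, the R\'enyi divergence is
\[
D_\alpha(\p\|\q)=\frac{\log Q_\alpha(\p\|\q)}{\alpha-1},\qquad
Q_\alpha(\p\|\q)=\sum_{y:p_y>0}p_y^\alpha q_y^{1-\alpha}.
\]
These divergences take values in $[0,\infty]$.

\begin{definition*}[\cite{Gour}]
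Let $\sD$ assign a value in $\mathbb{R}\cup\{\infty\}$ to each pair of channels
with the same input and output alphabets. It is a \emph{channel divergence} if
$\sD(\Theta[\mM]\|\Theta[\mN])\leq\sD(\mM\|\mN)$ for all $\mM,\mN$ and all
superchannels $\Theta$. It is \emph{additive} if
\[
\sD(\mM_1\otimes\mM_2\|\mN_1\otimes\mN_2)=\sD(\mM_1\|\mN_1)+\sD(\mM_2\|\mN_2)
\]
always holds, and \emph{weakly additive} if
$\sD(\mM^{\otimes k}\|\mN^{\otimes k})=k\,\sD(\mM\|\mN)$ always holds.
\end{definition*}

A \emph{channel relative entropy} is an additive channel divergence with
$\sD\big((1,0)\|(\frac12,\frac12)\big)=1$. This normalization is automatic when
$\sD$ agrees on states with $D$ or $D_\alpha$.

\subsection{Two superchannels}

The uniqueness proofs apply the DPI in only two ways. First, feeding a fixed
input $x$ to a channel is a superchannel. Hence every channel divergence
satisfies
\begin{equation}\label{lower}
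\sD(\mM\|\mN)\geq\max_x\sD(\m_x\|\n_x).
\end{equation}
Second, for any channels $\mE_1,\dots,\mE_\ell$ on common alphabets, the map
$\p\mapsto\sum_jp_j\mE_j$ is a superchannel: it stores the input, reads a sample
$j$ from $\p$, and applies $\mE_j$ to the stored input. Hence, for states $\p$
and $\q$,
\begin{equation}\label{upper}
\sD\Big(\sum_jp_j\mE_j\,\Big\|\,\sum_jq_j\mE_j\Big)\leq\sD(\p\|\q).
\end{equation}

\section{Uniqueness of Extensions}

\subsection{The KL divergence}

\begin{theorem}[Gour's uniqueness theorem]\label{main}
Let $\sD$ be a weakly additive channel divergence that agrees with $D$ on states.
Then, for all channels $\mM,\mN:X\to Y$,
\begin{equation}\label{formula}
\sD(\mM\|\mN)=\max_{x\in X}D(\m_x\|\n_x).
\end{equation}
\end{theorem}

\begin{remark}
No continuity is assumed. The channels may have zero or irrational entries, and
the right-hand side may be infinite. The theorem applies in particular to every
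channel relative entropy that extends $D$.
\end{remark}

Write $C$ for the right-hand side of~\eqref{formula}. Suppose that it is finite,
and let $\lambda>0$ bound $|\log(\mM(y|x)/\mN(y|x))|$ wherever $\mM(y|x)>0$. The
proof constructs three channels that mix to $\mM^{\otimes k}$ and to
$\mN^{\otimes k}$ with respective weights
\[
\p=(1-\varepsilon,\ \varepsilon,\ 0),\qquad
\q=\big((1-\varepsilon)2^{-r-1},\ \varepsilon2^{-k\lambda-1},\ q_3\big),
\qquad r=kC+\lambda\sqrt{k/\varepsilon}.
\]
The second point has a large likelihood ratio, but it enters $D(\p\|\q)$ only
with weight $\varepsilon$.

\subsection{The role of additivity}

The displayed statement of Theorem~4 in~\cite{Gour} speaks of a channel
divergence that is continuous in its second argument, and does not mention
additivity. Additivity is nevertheless part of that theorem. The text introducing
it, the introduction and the conclusions of~\cite{Gour} all state it for channel
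relative entropies, and the last step of its proof uses weak additivity. Without
such an assumption the statement would be false.

\begin{theorem}\label{example}
There is a channel divergence that agrees with $D$ on states, is continuous in
its second argument as a map into $[0,\infty]$, and does not
satisfy~\eqref{formula}.
\end{theorem}

\begin{remark}
The regularized statement does hold without additivity. Let $\sD$ be any channel
divergence that agrees with $D$ on states, and let $C<\infty$. For $k\geq2$,
inequality~\eqref{lower} and inequality~\eqref{key} below with
$\varepsilon=k^{-1/3}$ give
\[
kC\leq\sD(\mM^{\otimes k}\|\mN^{\otimes k})\leq kC+2\lambda k^{2/3}+1.
\]
This includes the maximal extension of $D$, whose regularization is the quantity
estimated in~\cite{Gour}.
\end{remark}

\subsection{The R\'enyi divergences}

Gour asked whether uniqueness persists for R\'enyi divergences of order
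$\alpha\neq1$, and settled the case $\alpha=\infty$~\cite{Gour}. Two other
choices of mixture in~\eqref{upper} answer the question for finite orders. This
result is not needed for Theorem~\ref{main}.

\begin{theorem}\label{renyi}
Let $\alpha\in[0,1)\cup(1,\infty)$, and let $\sD$ be an additive channel
divergence that agrees with $D_\alpha$ on states. Then
$\sD(\mM\|\mN)=\max_xD_\alpha(\m_x\|\n_x)$ for all channels $\mM,\mN:X\to Y$.
For $\alpha>1$, weak additivity is enough.
\end{theorem}

\begin{remark}
For $\alpha<1$ we tensor the channels with a pair of states whose log-likelihood
ratio is spread over a wide range. This step was suggested by the use of
independent noise to produce stochastic dominance in~\cite{PST}.
\end{remark}

\section{Outlook}

Uniqueness of the weakly additive extension of the KL divergence to finite
classical channels rests on one fact: the log-likelihood ratio of a tensor power
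concentrates, with a variance bound that does not depend on the input. Because
the bound is uniform, one pair of three-point distributions serves all input
sequences at once.

The proof uses classicality when it conditions the output on an event, so that
the typical part lies below the original channel. Projecting a quantum state onto
a subspace does not have this property in general, and uniqueness is known to
fail already for quantum states (see~\cite{Gour}). It would be interesting to
know whether a version of the argument applies to classical-quantum channels when
$\sD$ is required to agree with the Umegaki relative entropy on all quantum
states.

\section{Supplemental Material}

\begin{center}\large\bfseries Proof of Theorem~\ref{main}\end{center}

\begin{theorem*}
A weakly additive channel divergence $\sD$ that agrees with $D$ on states
satisfies $\sD(\mM\|\mN)=\max_xD(\m_x\|\n_x)$.
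\end{theorem*}

\begin{proof}
Let $C=\max_xD(\m_x\|\n_x)$. By~\eqref{lower}, $\sD(\mM\|\mN)\geq C$, so we may
assume $C<\infty$. Then there is a $\lambda>0$ such that
$|\log(\mM(y|x)/\mN(y|x))|\leq\lambda$ whenever $\mM(y|x)>0$. Fix $k\geq1$ and
$\varepsilon\in(0,1)$, and put $r=kC+\lambda\sqrt{k/\varepsilon}$.

Given any input $x^k$, draw $y^k$ from $\mM^{\otimes k}(\cdot|x^k)$. The
log-likelihood ratio
\[
L=\sum_{i=1}^k\log\frac{\mM(y_i|x_i)}{\mN(y_i|x_i)}
\]
has independent terms, each with mean at most $C$ and variance at most
$\lambda^2$. By Chebyshev's inequality, $\Pr(L\leq r)\geq1-\varepsilon$. Let
$\mE_1(\cdot|x^k)$ be the distribution of $y^k$ conditioned on $L\leq r$. This
defines a channel with
\[
(1-\varepsilon)\mE_1\leq\mM^{\otimes k}
\qquad\text{and}\qquad
(1-\varepsilon)\mE_1\leq2^r\mN^{\otimes k}.
\]
By the first inequality,
$\mE_2=\big(\mM^{\otimes k}-(1-\varepsilon)\mE_1\big)/\varepsilon$ is a channel.
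It satisfies
\[
\varepsilon\mE_2\leq\mM^{\otimes k}\leq2^{k\lambda}\mN^{\otimes k}.
\]

Put $q_1=(1-\varepsilon)2^{-r-1}$, $q_2=\varepsilon2^{-k\lambda-1}$, and
$q_3=1-q_1-q_2>0$. Each of $q_1\mE_1$ and $q_2\mE_2$ is at most
$\frac12\mN^{\otimes k}$, so
$\mE_3=\big(\mN^{\otimes k}-q_1\mE_1-q_2\mE_2\big)/q_3$ is also a channel. We now
have
\[
\mM^{\otimes k}=(1-\varepsilon)\mE_1+\varepsilon\mE_2,\qquad
\mN^{\otimes k}=q_1\mE_1+q_2\mE_2+q_3\mE_3.
\]
With $\p=(1-\varepsilon,\varepsilon,0)$ and $\q=(q_1,q_2,q_3)$,
inequality~\eqref{upper} gives
\begin{equation}\label{key}
\sD(\mM^{\otimes k}\|\mN^{\otimes k})\leq D(\p\|\q)
=(1-\varepsilon)r+\varepsilon k\lambda+1.
\end{equation}
The left-hand side equals $k\,\sD(\mM\|\mN)$. Dividing by $k$ and letting
$k\to\infty$ yields $\sD(\mM\|\mN)\leq(1-\varepsilon)C+\varepsilon\lambda$. Now
let $\varepsilon\to0$.
\end{proof}

\begin{center}\large\bfseries Proof of Theorem~\ref{example}\end{center}

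\begin{theorem*}
There is a channel divergence that agrees with $D$ on states, is continuous in
its second argument as a map into $[0,\infty]$, and does not
satisfy~\eqref{formula}.
\end{theorem*}

\begin{proof}
Write $D=F+G$, where
\[
F(\p\|\q)=\sum_{y:p_y>0}p_y\log\frac{2p_y}{p_y+q_y},\qquad
G(\p\|\q)=\sum_{y:p_y>0}p_y\log\frac{p_y+q_y}{2q_y}.
\]
For any convex $f$ with $f(1)=0$, the $f$-divergence $\sum_yq_yf(p_y/q_y)$,
extended by limits to zero entries, is nonnegative, jointly convex, and
nonincreasing under stochastic maps~\cite{CS}. Both $F$ and $G$ are of this form,
with $f(t)=t\log\frac{2t}{1+t}$ and $f(t)=t\log\frac{1+t}{2}$. These functions
are convex, since their second derivatives are positive multiples of
$\frac{1}{t(1+t)^2}$ and $\frac{2+t}{(1+t)^2}$. Define
\[
\sD(\mM\|\mN)=\max_xF(\m_x\|\n_x)+\max_xG(\m_x\|\n_x).
\]
By~\eqref{super}, each pair of corresponding columns of $\Theta[\mM]$ and
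$\Theta[\mN]$ is a convex combination of the pairs
$(\mathcal{T}_w\m_x,\mathcal{T}_w\n_x)$, where
$\mathcal{T}_w=\mathcal{T}(\cdot|\cdot,w)$. So neither maximum increases under a
superchannel. The function $\sD$ agrees with $D$ on states, and it inherits
continuity in the second argument from $F$ and $G$.

Take $\m_1=(1,0)$, $\n_1=\m_2=(\frac12,\frac12)$, and
$\n_2=(\frac1{10},\frac9{10})$. Then
$\max_xD(\m_x\|\n_x)=\max\{1,\log\frac53\}=1$, whereas
\[
\sD(\mM\|\mN)\geq F(\m_1\|\n_1)+G(\m_2\|\n_2)
=\log\tfrac43+\tfrac12\log\tfrac73=\tfrac12\log\tfrac{112}{27}>1.\qedhere
\]
\end{proof}

\begin{center}\large\bfseries Proof of Theorem~\ref{renyi}\end{center}

\begin{theorem*}
Let $\sD$ be a channel divergence that agrees with $D_\alpha$ on states. Suppose
that $1<\alpha<\infty$ and $\sD$ is weakly additive, or that $0\leq\alpha<1$ and
$\sD$ is additive. Then $\sD(\mM\|\mN)=\max_xD_\alpha(\m_x\|\n_x)$.
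\end{theorem*}

\begin{proof}
Let $C=\max_xD_\alpha(\m_x\|\n_x)$. By~\eqref{lower}, we may assume $C<\infty$,
and it suffices to show that $k\,\sD(\mM\|\mN)\leq kC+o(k)$. Let $\lambda>0$
bound $|\log(\mM(y|x)/\mN(y|x))|$ wherever both entries are positive.

\emph{The case $\alpha>1$.} Put $s=\alpha-1$ and $K=\lceil sk\lambda\rceil$.
Since $C<\infty$, the likelihood ratio $\mM^{\otimes k}/\mN^{\otimes k}$ is at
most $2^{k\lambda}$ on the support of $\mM^{\otimes k}$. For each input $x^k$,
divide $(0,1]$ into consecutive intervals, one for each possible output of
$\mM^{\otimes k}$, with length equal to its probability. Arrange them in
decreasing order of likelihood ratio. Let $y^k(u)$ be the output at position $u$,
and $\rho(u)$ its likelihood ratio. As $\rho$ is nonincreasing,
\[
u\,\rho(u)^s\leq\int_0^1\rho(v)^s\,dv
=\prod_{i=1}^kQ_\alpha(\m_{x_i}\|\n_{x_i})\leq2^{skC}.
\]
Let $I_j=(2^{-j},2^{1-j}]$ for $1\leq j<K$, and let $I_K=(0,2^{1-K}]$. On $I_j$
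we have $\rho\leq t_j:=2^{kC+j/s}$. For $j<K$ this follows from the last display,
and for $j=K$ from $\rho\leq2^{k\lambda}$.

Let $p_j\leq2^{1-j}$ be the length of $I_j$, and let $\mE_j$ be the channel that
outputs $y^k(u)$ with $u$ uniform in $I_j$. Then
$\mM^{\otimes k}=\sum_{j=1}^Kp_j\mE_j$ and $p_j\mE_j\leq t_j\mN^{\otimes k}$. With
$q_j=p_j/(Kt_j)$, the difference $\mN^{\otimes k}-\sum_{j=1}^Kq_j\mE_j$ is
nonnegative. It therefore equals $q_{K+1}\mE_{K+1}$ for a channel $\mE_{K+1}$,
where $q_{K+1}=1-\sum_{j=1}^Kq_j$. Setting $p_{K+1}=0$, we obtain
from~\eqref{upper}
\[
k\,\sD(\mM\|\mN)\leq D_\alpha(\p\|\q)
=\frac1s\log\sum_{j=1}^Kp_j(Kt_j)^s\leq kC+\frac{1+\alpha\log K}{s}.
\]

\emph{The case $\alpha<1$.} Put $K=\lceil k\lambda\rceil$. For integers
$|j|\leq K$ let
\[
c_j=\gamma2^{(1-\alpha)j},\qquad d_j=\gamma2^{-\alpha j},
\]
with $\gamma>0$ so small that each list sums to less than one. Complete the lists
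to states $\mathbf{c}$ and $\mathbf{d}$ by placing their missing masses on two
different new symbols. Then $Q_\alpha(\mathbf{c}\|\mathbf{d})=(2K+1)\gamma$.

If $u=\mM^{\otimes k}(y^k|x^k)$ and $v=\mN^{\otimes k}(y^k|x^k)$ are both
positive, then $j=\lfloor\log(v/u)\rfloor$ satisfies $|j|\leq K$ and
\[
\min\{uc_j,\,vd_j\}\geq\tfrac{\gamma}{2}\,u^\alpha v^{1-\alpha}.
\]
Summing over $y^k$ shows that every column of the entrywise minimum of
$\mM^{\otimes k}\otimes\mathbf{c}$ and $\mN^{\otimes k}\otimes\mathbf{d}$ has sum
at least $a:=\frac\gamma2\,2^{-(1-\alpha)kC}\in(0,1)$. Normalizing these columns
gives a channel $\mE_1$ such that $a\mE_1$ lies below both channels. Hence there
are channels $\mE_2,\mE_3$ with
\[
\mM^{\otimes k}\otimes\mathbf{c}=a\mE_1+(1-a)\mE_2,\qquad
\mN^{\otimes k}\otimes\mathbf{d}=a\mE_1+(1-a)\mE_3.
\]
The states $\p=(a,1-a,0)$ and $\q=(a,0,1-a)$ have $Q_\alpha(\p\|\q)=a$.
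Additivity and~\eqref{upper} now give
\[
k\,\sD(\mM\|\mN)\leq D_\alpha(\p\|\q)-D_\alpha(\mathbf{c}\|\mathbf{d})
=kC+\frac{\log(4K+2)}{1-\alpha}.
\]
In both cases $K=O(k)$, so the excess over $kC$ is $O(\log k)$.
\end{proof}

\end{document}
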